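# WHICH CONCAVE FUNCTIONS PRESERVE NEAR-OPTIMAL LOW-RANK APPROXIMATIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The funNyström method approximates $f(A)$ by $f(B)$, where $B\preceq A$ is a rank-$r$ approximation of a positive-semidefinite matrix $A$. In the Frobenius norm, it preserves near-optimality for every increasing concave $f$. In the nuclear norm, it does so for operator monotone $f$, but its loss is unbounded for $f(x)=\min\{x,1\}$. We determine the loss of each individual concave function in terms of a rescaled Lipschitz constant $L_r(f)$ on $r\times r$ matrices. The worst-case factor multiplying the excess nuclear-norm error lies between $L_r(f)$ and $L_r(f)+3$. We also prove bounds that match up to absolute constants, for the excess error in Schatten $p$-norms with $1\le p\le2$ and for the approximation ratio in every unitarily invariant norm. In particular, the entropy function behind the Vendi score loses only a constant factor. For operator monotone functions we prove an exact majorization inequality: if $B$ is $(1+\varepsilon)$-optimal in every unitarily invariant norm, then so is $f(B)$.

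## 1 INTRODUCTION

A low-rank approximation of a matrix function $f(A)$ can often be obtained without any access to $f(A)$. One computes a Nyström approximation $B$ of the positive-semidefinite (psd) matrix $A$ and returns $f(B)$. This *funNyström* method was first analyzed for operator monotone functions (Persson & Kressner, 2023; Persson et al., 2025). Several useful increasing concave functions lie outside that class:

- **Entropy.** The function $-x\log x$, increasing on $[0,e^{-1}]$, defines the Vendi score (Friedman & Dieng, 2022).
- **Diffusion.** The function $1-e^{-tx}$ describes heat flow, and gradient flow for least squares.
- **Clipping.** The function $\min\{x,1\}$ caps the spectrum of a matrix.

Anonymous (2026) accelerates trace estimation for all such functions, using the fact that a good approximation of $A$ in the Frobenius norm yields an equally good approximation of $f(A)$. Other tasks need other norms. For example, the nuclear norm controls the error in $\operatorname{tr}(Cf(A))$ for all contractions $C$ at once. In that norm concavity is not enough, since clipping can magnify the excess error without bound (Colbrook & Stepaniants, 2026).

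These results concern whole classes of functions, and they do not say whether entropy behaves like the logarithm or like clipping. We therefore ask: **given one concave function and one norm, how much accuracy does funNyström lose?**

### 1.1 Contributions

We show that the loss is determined by a Lipschitz constant of $f$ on $r\times r$ matrices, where $r$ is the target rank. The size of $A$ and its spectral gaps play no role.

A direct Lipschitz estimate cannot prove this. It multiplies the whole error, whereas a $(1+\varepsilon)$ guarantee concerns only the excess over the optimum. Moreover, $f$ need not be Lipschitz near zero. Our proof rests on two facts. The first is that

> *the error $f(A)-f(B)$ differs from a lossless surrogate in a single $r\times r$ block.*

Compressing to that block does not commute with applying $f$. The second fact handles this:

> *the failure to commute is itself bounded by a Lipschitz estimate in dimension $r$.*

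#### 1.1.1 Summary of results

1. **The loss of each function.** Theorem 3.2 determines the amplification of the excess error up to an additive $3$ in the nuclear norm, and up to an absolute factor in Schatten $p$-norms for $1<p\le2$.
2. **Every norm.** Theorem 3.3 determines the growth of the approximation ratio, up to an absolute factor, in every unitarily invariant norm.
3. **All norms at once.** Theorem 4.1 shows that operator monotone functions lose nothing in any Ky Fan norm.
4. **Explicit rates.** For entropy and diffusion, a $(1+\varepsilon)$ nuclear-norm guarantee becomes a $(1+43\varepsilon)$ guarantee. The worst amplification over concave functions has order $\min\{\log 2r,\,1/(p-1)\}$ for $1\le p\le2$ (Section 5).

### 1.2 Related Work

**Operator monotone functions.** Persson et al. (2025) prove lossless transfer in the nuclear and spectral norms, which are the two extreme Ky Fan norms. Their result for other Schatten norms uses a hypothesis stronger than near-optimality. They also note that their counterexamples for concave functions leave room for a $(1+C\varepsilon)$ guarantee. Theorem 3.2 identifies the functions that have one in the nuclear norm.

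**Concave functions.** Lossless transfer in the Frobenius norm is due to Anonymous (2026, Thm. B.8) and Colbrook & Stepaniants (2026, Sec. 6). The latter also show that clipping can destroy spectral-norm optimality and has unbounded nuclear-norm amplification. We know of no earlier $(1+O(\varepsilon))$ transfer theorem for general concave functions in a Schatten norm with $p<2$.

**Perturbation theory.** Ando (1988) proved $\|f(A)-f(B)\|\le\|f(|A-B|)\|$ for operator monotone $f$. Lipschitz estimates for matrix functions are surveyed by Aleksandrov & Peller (2016). Our estimates of $L_r(f)$ in Section 5.2 adapt the classical arguments of Kato (1973) and Davies (1988). The new step is the reduction of near-optimality to such estimates.

## 2 PRELIMINARIES

Matrices are real, and eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order. The positive and negative parts of a symmetric matrix $H$ are $H_\pm\succeq0$, and $[\![H]\!]_r$ is a best rank-$r$ approximation. The Nyström approximation of a psd matrix $H$ is $H\langle\Omega\rangle=H\Omega(\Omega^\top H\Omega)^{+}\Omega^\top H\preceq H$.

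The symbol $\|\cdot\|$ denotes a unitarily invariant norm, defined in all dimensions and equal to $1$ on rank-one projectors. The Schatten $p$-norm is $\|\cdot\|_p$. The Ky Fan norm $\|\cdot\|_{[k]}$ is the sum of the $k$ largest singular values. We use Weyl's inequalities, Cauchy interlacing, pinching and Fan dominance freely (Bhatia, 1997).

Let $\mathcal F$ be the set of nonzero, continuous, concave, nondecreasing functions on $[0,\infty)$ with $f(0)=0$. We extend the entropy function by a constant beyond $e^{-1}$.

Fix $r\ge1$. A pair $(A,B)$ is *admissible* if $0\preceq B\preceq A$ and $\operatorname{rank}B\le r<\operatorname{rank}A$. The main example is $B=[\![A\langle\Omega\rangle]\!]_r$. The approximation ratios before and after applying $f$ are

$$\gamma=\frac{\|A-B\|}{\|A-[\![A]\!]_r\|},\qquad \gamma_f=\frac{\|f(A)-f(B)\|}{\|f(A)-[\![f(A)]\!]_r\|}.$$

Both are at least $1$.

## 3 THE LOSS OF FUNNYSTRÖM

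The relevant parameter compares the Lipschitz constant of $f$ above a level $s$ with the slope $f(s)/s$.

**Definition 3.1** (Relative Lipschitz constant). For $f\in\mathcal F$ and a given norm, let

$$L_r(f)=\sup\ \frac{s}{f(s)}\cdot\frac{\|f(S)-f(S')\|}{\|S-S'\|}.$$

The supremum is over $s>0$ and distinct $r\times r$ matrices with $S\succeq sI$ and $0\preceq S'\preceq S$. Define $L_r^\circ(f)$ in the same way, with $\max\{s,\|S-S'\|\}$ replacing $\|S-S'\|$.

Taking $S=sI$ and $S'=S-se_1e_1^\top$ shows that $1\le L_r^\circ(f)\le L_r(f)$.

**Theorem 3.2** (Excess error). *Fix $f\in\mathcal F$ and a Schatten $p$-norm with $1\le p\le2$. Let the amplification factor $\alpha_r(f)$ be the least constant such that*

$$\gamma_f^p-1\le\alpha_r(f)\,(\gamma^p-1)$$

*for admissible pairs of all sizes. Then*

$$L_r(f)^p\le\alpha_r(f)\le86\,L_r(f)^p .$$

*In the nuclear norm,*

$$L_r(f)\le\alpha_r(f)\le L_r(f)+3 .$$

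*The lower bounds persist if one considers only pairs with $\gamma\le1+\varepsilon$, for any fixed $\varepsilon>0$.*

By convexity of $x^p$, the guarantee $\gamma\le1+\varepsilon$ therefore implies $\gamma_f\le1+\alpha_r(f)\varepsilon$.

**Theorem 3.3** (Approximation ratio). *For every $f\in\mathcal F$ and every unitarily invariant norm,*

$$\tfrac12L_r^\circ(f)\le\sup_{(A,B)\ \mathrm{admissible}}\frac{\gamma_f}{\gamma}\le9L_r^\circ(f).$$

**Normalization.** Given an admissible pair, put $s=\lambda_{r+1}(A)$. Restrict to the range of $A$, and replace $A,B,f$ by $A/s$, $B/s$ and $f(s\,\cdot)/f(s)$. None of the quantities above changes. We may thus assume that $A\succ0$ is $n\times n$, with eigenvalues $a_i$, and that $a_{r+1}=f(1)=1$. Concavity gives

$$x\le f(x)\le1\ \text{ on }[0,1],\qquad 1\le f(x)\le x\ \text{ on }[1,\infty).\tag{1}$$

Throughout the proofs we write

$$F=f(A),\qquad E=A-B,\qquad D=F-f(B),$$
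$$G=(F-A)_+,\qquad X=(A-I)_+,\qquad W=(I-A)_+ .$$

Let $T$ and $T_f$ be the denominators of $\gamma$ and $\gamma_f$. By (1), $T_f\ge T\ge1$. In a Schatten norm, define $\delta\ge0$ by $\delta^p=\|E\|_p^p-T^p$.

Let $\Pi$ project onto $r$ leading eigenvectors of $A$. Let $P$ be a rank-$r$ orthogonal projector whose range contains that of $B$, and put $Q=I-P$. Then $EQ=AQ$ and $DQ=FQ$.

The next three lemmas are proved in Section A.

### 3.1 Ingredient 1: A lossless surrogate

Let $D_0=F\langle Q\rangle$. This psd matrix satisfies $D_0Q=FQ=DQ$, so

$$N:=D-D_0=PDP-PD_0P.\tag{2}$$

Unlike $D$, the surrogate $D_0$ loses nothing for any concave function.

**Lemma 3.4** (Surrogate). *For $1\le p\le2$, we have $\|D_0\|_p^p\le T_f^p+\delta^p$ and $\|PD_0P\|_p\le\delta$.*

### 3.2 Ingredient 2: Compression

It remains to control the block $PDP$. This is where the Lipschitz constant enters.

**Lemma 3.5** (Compression). *There are $r\times r$ matrices with $S_i\succeq I$ and $0\preceq S_i'\preceq S_i$, for $i=1,2$, such that in every unitarily invariant norm*

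$$\|S_1-S_1'\|=\|QXQ\|,\qquad\|S_2-S_2'\|=\|P(W+E)P\|,$$

*and*

$$\|PDP\|\le\|QXQ\|+\|PWP\|+\sum_{i=1}^2\|f(S_i)-f(S_i')\|.$$

### 3.3 Ingredient 3: Alignment without a gap

Near-optimality does not force $P$ to be close to $\Pi$. It does control the weighted misalignments that appear in Lemma 3.5.

**Lemma 3.6** (Alignment). *For $1\le p\le2$, each of $\|PEP\|_p$, $\|QXQ\|_p$ and $\|PWP\|_p$ is at most $\delta$. For $p=1$, their sum equals $\delta$.*

### 3.4 Result: Matching bounds

*Proof of Theorem 3.2.* Write $L=L_r(f)\ge1$. Since $T_f\ge T$, it suffices for the upper bounds to compare $\|D\|_p^p-T_f^p$ with $\delta^p$.

For $p=1$, Lemmas 3.5 and 3.6 give $\|PDP\|_1\le(L+1)\delta$. By (2) and Lemma 3.4,

$$\|D\|_1\le\|D_0\|_1+\|PD_0P\|_1+\|PDP\|_1\le T_f+(L+3)\delta .$$

For general $p$, the same lemmas give $\|PDP\|_p\le(2+3L)\delta$, and hence $\|N\|_p\le6L\delta$. Since $-N_-\preceq D\preceq D_0+N_+$, Weyl's inequalities yield

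$$\|D\|_p^p\le\operatorname{tr}(D_0+N_+)^p+\operatorname{tr}N_-^p .$$

Apply the trace inequality of Lemma A.2, using an eigenbasis of $N_+$ in the range of $P$. With Minkowski's inequality, it gives

$$\operatorname{tr}(D_0+N_+)^p\le\|D_0\|_p^p+\big(\|PD_0P\|_p+\|N\|_p\big)^p .$$

Therefore $\|D\|_p^p-T_f^p\le(1+7^p+6^p)L^p\delta^p\le86L^p\delta^p$.

For the lower bounds, take $s,S,S'$ as in Definition 3.1, and set $A=S\oplus sI_q$ and $B=S'\oplus0$. Then

$$\gamma^p-1=\frac{\|S-S'\|_p^p}{qs^p},\qquad\gamma_f^p-1=\frac{\|f(S)-f(S')\|_p^p}{qf(s)^p}.$$

The second quantity divided by the first does not depend on $q$ and has supremum $L^p$. Also $\gamma\to1$ as $q\to\infty$. ∎

*Proof of Theorem 3.3.* Write $L^\circ=L_r^\circ(f)$. Both $QXQ$ and $Q\Pi Q$ lie below $QAQ=QEQ$. Also $PWP\preceq P(I-\Pi)P$. Since $P$ and $\Pi$ have equal rank, $P(I-\Pi)P$ has the same nonzero eigenvalues as $Q\Pi Q$. Thus $\|QXQ\|$ and $\|PWP\|$ are at most $\|E\|$. As $\|E\|\ge1$, Lemma 3.5 gives

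$$\|PDP\|\le(2+3L^\circ)\|E\|.$$

Next, $(F-G)A^{-1}$ is a contraction and $\|G\|\le T_f$. Hence $\|DQ\|=\|FQ\|\le\|AQ\|+T_f\le\|E\|+T_f$. From $D=PDP+DQ+QDP$ we get

$$\|D\|\le(4+3L^\circ)\|E\|+2T_f,$$

so $\gamma_f\le9L^\circ\gamma$.

For the lower bound, use the preceding example with $q=1$. It has $\gamma\le2\max\{s,\|S-S'\|\}/s$ and $\gamma_f\ge\|f(S)-f(S')\|/f(s)$. ∎

## 4 CASE STUDY: OPERATOR MONOTONE FUNCTIONS

For operator monotone functions, the comparison behind Lemma 3.4 gives an inequality with no lost constant.

**Theorem 4.1** (Majorization of the excess). *Let $f\in\mathcal F$ be operator monotone, let $(A,B)$ be admissible, and put $s=\lambda_{r+1}(A)$. For every $k\ge1$,*

$$\|f(A)-f(B)\|_{[k]}-\|f(A)-[\![f(A)]\!]_r\|_{[k]}\le\frac{f(s)}{s}\Big(\|A-B\|_{[k]}-\|A-[\![A]\!]_r\|_{[k]}\Big).$$

*In particular, $\gamma_f\le\gamma$ in every Ky Fan norm.*

The proof is in Section B, and equality holds for $f(x)=x$. Ando's inequality alone would give the slope of $f$ at the smaller eigenvalue $\lambda_{r+k}(A)$, which can be arbitrarily larger than $f(s)/s$. Fan dominance turns Theorem 4.1 into a statement about all norms.

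**Corollary 4.2** (Simultaneous near-optimality). *Under the same hypotheses, if $\gamma\le1+\varepsilon$ in every unitarily invariant norm, then $\gamma_f\le1+\varepsilon$ in every unitarily invariant norm.*

**Remark 4.3** (One norm is not enough). Take the norm $\max\{\|H\|_\infty,\|H\|_1/(r+1)\}$, with $A=I_{r+1}\oplus\eta I_r$ and $B=0$, where $0<\eta<1$. Then $\gamma\le1+\eta$. For $f(x)=x^\theta$, however, $\gamma_f\to2-1/(r+1)$ as $\theta\to0$.

## 5 EXAMPLES

We now estimate $L_r(f)$. Proofs are in Section C.

Let $\Lambda_r(f)$ be defined like $L_r(f)$, but with the supremum over all distinct $S,S'\succeq sI$, ordered or not.

**Lemma 5.1** (Removing the order). *In every unitarily invariant norm, $L_r(f)\le2\Lambda_r(f)+1$. In the nuclear norm, also $\Lambda_r(f)\le L_r(f)$.*

Lipschitz continuity in the nuclear norm, uniformly in the dimension, is equivalent to the classical operator Lipschitz property (Aleksandrov & Peller, 2016). Theorem 3.2 therefore gives a criterion.

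**Corollary 5.2** (Rank-independent transfer). *The nuclear-norm amplification of $f\in\mathcal F$ is bounded in $r$ if and only if, for some $C$, the function $f$ is operator Lipschitz on every interval $[s,\infty)$ with constant at most $Cf(s)/s$.*

### 5.1 Example 1: Entropy and diffusion

A scalar curvature bound implies this condition.

**Proposition 5.3** (Smooth functions). *Suppose $f\in\mathcal F$ has a locally Lipschitz derivative on $(0,\infty)$, and $x^2|f''(x)|\le\beta f(x)$ almost everywhere. Then $L_r(f)\le31+9\beta$ for every $r$ and every unitarily invariant norm.*

Entropy satisfies the hypothesis with $\beta=1$, since $x\le-x\log x$ on $[0,e^{-1}]$. So does $1-e^{-tx}$, since $z^2\le e^z-1$ for $z\ge0$. By taking mixtures, so does every Bernstein function in $\mathcal F$. All these functions have nuclear-norm amplification at most $43$.

**Imported Theorem 5.4** (Gaussian Nyström, Tropp et al. (2017, Thm. 4.1)). *If $\Omega$ is a standard Gaussian matrix with $k\ge r+2$ columns and $B=[\![A\langle\Omega\rangle]\!]_r$, then $\mathbb E\gamma\le1+r/(k-r-1)$ in the nuclear norm.*

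Thus one pass of $r+1+\lceil43r/\varepsilon\rceil$ matrix–vector products gives $\mathbb E\sup_f\gamma_f\le1+\varepsilon$ in the nuclear norm. The supremum is over all functions satisfying the curvature bound with $\beta=1$.

### 5.2 Example 2: Clipping is the worst case

**Proposition 5.5** (All concave functions). *Every $f\in\mathcal F$ has $L_r(f)=O(\log2r)$ in every unitarily invariant norm. In the Schatten $p$-norm with $1\le p\le2$,*

$$\sup_{f\in\mathcal F}\alpha_r(f)\asymp\min\Big\{\log2r,\ \frac1{p-1}\Big\},$$

*and $f(x)=\min\{x,1\}$ attains this order. All implied constants are absolute.*

So the unbounded amplification found by Colbrook & Stepaniants (2026) grows logarithmically in the rank. For each fixed $1<p\le2$, the amplification is bounded.

## 6 CONCLUSION

Among concave functions, rank-independent transfer in the nuclear norm is equivalent to a rescaled operator Lipschitz condition. That condition includes entropy and every Bernstein function in $\mathcal F$.

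Our results assume $B\preceq A$ and $\operatorname{rank}B\le r$. For a single Schatten norm with $2<p<\infty$, we bound the ratio but not the excess. The constant $86$ is not sharp, since the true amplification at $p=2$ is $1$. It remains open which concave functions lose nothing at all in the nuclear norm, and whether entropy is one of them.

## AI USE STATEMENT

An AI system produced this article and its proofs. They have not been machine-checked.

## A PROOFS OF THE INGREDIENTS

We keep the normalization of Section 3.

### A.1 Technical lemmas

For $H\succ0$ and $Z\succeq0$, put $R(H,Z)=H(H+Z)^{-1}H$. The matrix $H:Z=H-R(H,Z)$ is the parallel sum of Anderson & Duffin (1969). It is psd, increases with $H$, and equals $(H^{-1}+Z^{-1})^{-1}$ when $Z\succ0$.

**Lemma A.1** (Splitting). *For every $Z\succeq0$ there is a matrix $Y$ such that*

$$0\preceq Y\preceq A,\qquad R(F,Z)\preceq Y+G,\qquad\lambda_j(Y)\le\lambda_j(R(A,Z))\ \text{ for all }j.$$

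*Proof.* Let $m(x)=\min\{f(x),x\}$ and $M=m(A)=F-G$. Take $Y=R(M,Z)$. Then $0\preceq Y\preceq M\preceq A$, and

$$R(F,Z)=F-(F:Z)\preceq F-(M:Z)=Y+G.$$

Fix $\lambda>0$ and put $c=m(\lambda)/\lambda\in(0,1]$. Since $m(x)/x$ is nonincreasing,

$$m(x)\big(m(x)-\lambda\big)\le m(x)(x-\lambda)\le c\,x(x-\lambda)\qquad\text{for all }x>0.$$

Together with $-\lambda Z\preceq-c\lambda Z$, this gives

$$M^2-\lambda(M+Z)\preceq c\,\big(A^2-\lambda(A+Z)\big).$$

The matrix $R(H,Z)$ has the same eigenvalues as $(H+Z)^{-1/2}H^2(H+Z)^{-1/2}$. By Sylvester's law of inertia, the number of these above $\lambda$ is the number of positive eigenvalues of $H^2-\lambda(H+Z)$. So $Y$ has no more eigenvalues above $\lambda$ than $R(A,Z)$ does, for every $\lambda>0$. ∎

**Lemma A.2** (Trace increments). *Let $1\le p\le2$ and $Y\succeq0$. Let $H=\sum_ih_iu_iu_i^\top$, with $h_i\ge0$ and orthonormal $u_i$. If $y_i\ge u_i^\top Yu_i$, then*

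$$\operatorname{tr}(Y+H)^p-\operatorname{tr}Y^p\le\sum_i\big[(y_i+h_i)^p-y_i^p\big].$$

*Proof.* Equality holds for $p=1$. For $p>1$, Jensen's inequality for the concave function $x^{p-1}$ gives

$$\frac{d}{dt}\operatorname{tr}(Y+tH)^p=p\sum_ih_i\,u_i^\top(Y+tH)^{p-1}u_i\le p\sum_ih_i(y_i+th_i)^{p-1}.$$

Integrate over $[0,1]$. ∎

### A.2 Proof of Lemma 3.4

Apply Lemma A.1 with $Z=zP$ and let $z\to\infty$. Block inversion shows that $R(H,zP)\to H\langle Q\rangle$. Since $AQ=EQ$, we also have $A\langle Q\rangle=E\langle Q\rangle\preceq E$. In the limit we obtain $Y$ with

$$0\preceq Y\preceq A,\qquad D_0\preceq Y+G,\qquad\lambda_j(Y)\le\lambda_j(E).$$

By (1), the eigenvalues of $G$ in the eigenbasis of $A$ are $0$ for $i\le r$ and $f(a_i)-a_i$ for $i>r$. Lemma A.2 with $y_i=a_i$ gives

$$\|D_0\|_p^p\le\operatorname{tr}(Y+G)^p\le\|E\|_p^p+T_f^p-T^p=T_f^p+\delta^p .$$

Interlacing gives $\|QD_0Q\|_p=\|QFQ\|_p\ge T_f$. By pinching, $\|PD_0P\|_p^p\le\|D_0\|_p^p-T_f^p\le\delta^p$. ∎

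### A.3 Proof of Lemma 3.5

Let $h(x)=f(1+x)-1$ and $V=(I-F)_+$. By (1), $F=I+h(X)-V$ and $0\preceq V\preceq W$.

On the range of $P$, set $S_2=P+PXP$ and $S_2'=B$. Since $I+X=A+W$, their difference is $P(W+E)P\succeq0$. Moreover,

$$PDP=\big[Ph(X)P-h(PXP)\big]+\big[f(S_2)-f(S_2')\big]-PVP.\tag{3}$$

To bound the first bracket, write $h(x)=x\omega(x)$ with $\omega(0)=0$. By (1), $0\le\omega\le1$. Put $K=X^{1/2}P$ and $X'=KK^\top$. The singular value decomposition of $K$ gives $h(PXP)=h(K^\top K)=K^\top\omega(X')K$. Hence

$$Ph(X)P-h(PXP)=K^\top\big(\omega(X)-\omega(X')\big)K .$$

Whenever a product $C_1C_2$ is symmetric, $\|C_1C_2\|\le\|C_2C_1\|$ (Bhatia, 1997, Prop. IX.1.1). The norm of the first bracket is therefore at most that of

$$\big(\omega(X)-\omega(X')\big)X'=h(X)-h(X')-\omega(X)(X-X').$$

Both $X$ and $X'$ are supported on the range of $\Pi$. On that space, set $S_1=I+X$ and $S_1'=I+X'$. Their difference $X^{1/2}QX^{1/2}$ is psd and has the same nonzero eigenvalues as $QXQ$. So the first bracket in (3) has norm at most $\|f(S_1)-f(S_1')\|+\|QXQ\|$. Finally, $\|PVP\|\le\|PWP\|$. ∎

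### A.4 Proof of Lemma 3.6

Pinching and interlacing give $\|PEP\|_p^p\le\|E\|_p^p-\|QAQ\|_p^p\le\delta^p$.

Jensen's inequality for $x^{p/2}$, applied in an eigenbasis of $QA^2Q$ on the range of $Q$, gives

$$\operatorname{tr}(QA^p)\le\operatorname{tr}(QA^2Q)^{p/2}=\|EQ\|_p^p\le T^p+\delta^p .$$

Since $a_{r+1}=1$, we have $T^p=n-r-\operatorname{tr}(I-A^p)_+$. Therefore

$$\operatorname{tr}(QA^p)-T^p=\operatorname{tr}\big(Q(A^p-I)_+\big)+\operatorname{tr}\big(P(I-A^p)_+\big).\tag{4}$$

Because $|x^p-1|\ge|x-1|^p$, the right side is at least $\operatorname{tr}(QX^p)+\operatorname{tr}(PW^p)$. By Jensen's inequality, this is at least $\|QXQ\|_p^p+\|PWP\|_p^p$. The first claim follows.

For $p=1$, add $\operatorname{tr}(PE)$ to both sides of (4). This gives $\delta=\operatorname{tr}(PE)+\operatorname{tr}(QX)+\operatorname{tr}(PW)$. ∎

## B PROOF OF THEOREM 4.1

**Imported Theorem B.1** (Löwner; Bhatia (1997, Eq. (V.53)), reparametrized). *If $f\in\mathcal F$ is operator monotone and $f(1)=1$, then $f=\int f_t\,d\nu(t)$ for a probability measure $\nu$ on $[0,1)$, where $f_t(x)=x/(1-t+tx)$.*

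**Imported Theorem B.2** (Lidskii; Bhatia (1997, Sec. III.4)). *For symmetric $Y,G$ and any index set $J$,*

$$\sum_{j\in J}\big(\lambda_j(Y+G)-\lambda_j(Y)\big)\le\sum_{j=1}^{|J|}\lambda_j(G).$$

Normalize as in Section 3. We may take $k\le n$. Put $g(x)=f(x)-x$ and $\tau_j=a_{r+j}$, with $\tau_j=0$ when $r+j>n$. The claim is

$$\|D\|_{[k]}\le\|E\|_{[k]}+\sum_{j\le k}g(\tau_j).\tag{5}$$

The left side is convex in $f$ and the right side is affine. By Imported Theorem B.1, we may assume $f=f_t$. The case $t=0$ is trivial, so let $t>0$.

Let $d_j$ and $e_j$ be the eigenvalues of the psd matrices $D$ and $E$. Since $\operatorname{rank}B\le r$, we have $e_j\ge\tau_j$. We prove two bounds on the $d_j$ and then choose between them index by index.

**First bound.** Following Ando (1988), let $K=(I+\frac t{1-t}B)^{-1/2}$. The resolvent identity gives $D=Kf(KEK)K$. As $K$ is a contraction,

$$d_j\le f(e_j).\tag{6}$$

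**Second bound.** There is a matrix $Y$ with

$$D\preceq Y+G,\qquad\lambda_j(Y)\le e_j.\tag{7}$$

This does not use the rank of $B$, so suppose first that $0\prec B\prec A$. Put $Z=(B^{-1}-A^{-1})^{-1}$. Then $E=R(A,Z)$, and

$$f(B)^{-1}=(1-t)B^{-1}+tI=F^{-1}+(1-t)Z^{-1}\preceq F^{-1}+Z^{-1}.$$

Thus $f(B)\succeq F:Z$, which means $D\preceq R(F,Z)$. Lemma A.1 gives (7). For general $B$, apply this to $(1-2\eta)B+\eta A$ and let $\eta\downarrow0$. The resulting matrices $Y$ lie in the compact set $0\preceq Y\preceq A$, so a subsequence converges.

**Combining the bounds.** Choose $j_*>k$ to maximize $g(\tau_j)$ over $j>k$. Let

$$J=\{j\le k:\ g(\tau_j)\ge g(\tau_{j_*})\}.$$

The eigenvalues of $G$ are $g(\tau_1),\dots,g(\tau_n)$, and those indexed by $J$ are the $|J|$ largest. By (7) and Imported Theorem B.2,

$$\sum_{j\in J}(d_j-e_j)\le\sum_{j\in J}g(\tau_j).$$

If $j\le k$ and $j\notin J$, then $\tau_j>\tau_{j_*}$ and $g(\tau_j)<g(\tau_{j_*})$. The concave function $g$ is therefore decreasing on $[\tau_j,\infty)$. By (6),

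$$d_j-e_j\le g(e_j)\le g(\tau_j).$$

Summing over both kinds of index proves (5). Finally, (5) reads $\|D\|_{[k]}-T_f\le\|E\|_{[k]}-T$. Since $T_f\ge T$, it gives $\gamma_f\le\gamma$. ∎

## C LIPSCHITZ CONSTANTS

### C.1 Proof of Lemma 5.1

Rescale so that $s=f(s)=1$. Given $S\succeq I$ and $0\preceq S'\preceq S$, put $S''=S'+(I-S')_+\succeq I$. Since $I-S'\preceq S-S'$, we have $\|S''-S'\|\le\|S-S'\|$. By (1), $\|f(S'')-f(S')\|\le\|S''-S'\|$. Hence

$$\|f(S)-f(S')\|\le\Lambda_r(f)\|S-S''\|+\|S-S'\|\le\big(2\Lambda_r(f)+1\big)\|S-S'\|.$$

For the second claim, let $S,S'\succeq I$. The matrix $S+(S'-S)_+$ dominates both, and its nuclear-norm distances from them sum to $\|S-S'\|_1$. Apply Definition 3.1 to each of the two ordered pairs. ∎

In the upper bounds below we again take $s=f(s)=1$. For $x,y\ge1$, define the divided difference

$$\Phi(x,y)=\int_0^1f'\big(ux+(1-u)y\big)\,du,$$

where $f'$ is the right derivative. If $S=U_1\operatorname{diag}(x_i)U_1^\top$ and $S'=U_2\operatorname{diag}(y_j)U_2^\top$, then

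$$U_1^\top\big(f(S)-f(S')\big)U_2=[\Phi(x_i,y_j)]\circ\big(U_1^\top(S-S')U_2\big).\tag{8}$$

So $\Lambda_r(f)$ is bounded by any uniform bound on entrywise multiplication by $\Phi$.

### C.2 Proof of Proposition 5.3

Say that a kernel has *cost* at most $C$ if it equals $\langle\xi_x,\zeta_y\rangle$ for Hilbert space vectors with $\sup\|\xi_x\|\cdot\sup\|\zeta_y\|\le C$. Entrywise multiplication by such a kernel has norm at most $C$ in every unitarily invariant norm (Ando et al., 1987). Cost is subadditive, and the cost of a direct sum is the supremum of the costs of its blocks.

Let $w(x)=f(x)/x$. On $[1,\infty)$ we have $0\le f'\le w\le1$ and $|f''(x)|\le\beta/x$. The kernel

$$\Psi(x,y)=\min\{w(x),w(y)\}=\langle\mathbf 1_{[0,w(x)]},\mathbf 1_{[0,w(y)]}\rangle$$

has cost at most $1$. Split $\Phi-\Psi$ into the blocks $[2^i,2^{i+1})\times[2^j,2^{j+1})$ with $i,j\ge0$.

If $|i-j|\le1$, then $x,y\in[c,4c]$ for $c=2^{\min\{i,j\}}$. Write

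$$\Phi(x,y)=\Phi(c,y)+\int_c^{4c}\mathbf 1[z\le x]\,\partial_1\Phi(z,y)\,dz,\qquad|\partial_1\Phi|\le\frac{\beta}{2c}.$$

On such a block, $\Phi-\Psi$ has cost at most $2+3\beta/2$.

If $i-j=\ell\ge2$, then

$$\Phi(x,y)-\Psi(x,y)=\big(w(x)-w(y)\big)\sum_{q\ge1}(y/x)^q,$$

which has cost at most $2\sum_{q\ge1}2^{(1-\ell)q}\le2^{3-\ell}$. The case $j-i\ge2$ is symmetric.

The blocks with a fixed value of $i-j$ form a direct sum. Summing over these values gives

$$\Lambda_r(f)\le1+3\Big(2+\frac{3\beta}2\Big)+2\sum_{\ell\ge2}2^{3-\ell}=15+\frac{9\beta}2 .$$

Lemma 5.1 completes the proof. ∎

### C.3 Proof of Proposition 5.5

**Imported Theorem C.1** (Triangular truncation). *The map that keeps the upper triangle of an $n\times n$ matrix has norm $O(\log2n)$ in every unitarily invariant norm (Kwapień & Pełczyński, 1970). It has norm $O(1/(p-1))$ in the Schatten $p$-norm for $1<p\le2$ (Gohberg & Krein, 1970).*

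Put $\mu=\min\{\log2r,1/(p-1)\}$.

**Upper bounds.** Since $0\le f'\le1$ on $[1,\infty)$,

$$\Phi(x_i,y_j)=\int_0^1\!\!\int_0^1\mathbf 1\big[f'(ux_i+(1-u)y_j)>v\big]\,dv\,du .$$

Because $f'$ is monotone, each zero–one matrix in the integrand has nested row supports. After permuting its rows and columns, it is a submatrix of the $2r\times2r$ triangular pattern.

By (8), Imported Theorem C.1 and Lemma 5.1, $L_r(f)=O(\log2r)$ in every unitarily invariant norm, and $L_r(f)=O(\mu)$ in the Schatten $p$-norm. For $p>1$ we have $\mu^{p-1}\le(p-1)^{-(p-1)}\le e^{1/e}$. Theorem 3.2 therefore gives $\alpha_r(f)=O(\mu)$.

**Lower bound.** Let $f(x)=\min\{x,1\}$. The case $r=1$ follows from $L_r(f)\ge1$. Otherwise put $k=\lfloor r/2\rfloor$, $s=1/2$ and

$$S=I+\operatorname{diag}\big(\rho^2,\rho^4,\dots,\rho^{2k},\,-\rho,-\rho^3,\dots,-\rho^{2k-1}\big),\qquad S'=S-\eta vv^\top .$$

Here $0<\rho<1/2$, and $v\in\mathbb R^{2k}$ is a unit vector with equal entries. If $r$ is odd, append the diagonal entry $1$ to both matrices.

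As $\eta\downarrow0$, the off-diagonal $k\times k$ block of $(f(S)-f(S'))/\eta$ converges to the matrix with entries

$$\frac1{2k}\cdot\frac{\rho^{2j-1}}{\rho^{2i}+\rho^{2j-1}}.$$

As $\rho\downarrow0$, this tends to $U/(2k)$, where $U$ is the lower triangular matrix of ones. The $j$th singular value of $U$ is

$$\Big(2\sin\frac{(2j-1)\pi}{4k+2}\Big)^{-1}\ge\frac k{\pi j}.$$

Since $f(s)=s$ and $\|S-S'\|_p=\eta$, Theorem 3.2 gives

$$\alpha_r(f)\ge L_r(f)^p\ge\sum_{j\le k}(2\pi j)^{-p}\ge\frac1{4\pi^2}\int_1^{k+1}x^{-p}\,dx\gtrsim\mu .\qquad∎$$
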